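# A Short Proof of a Corrected Processability Theorem for Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kim, Huber and Ferris asserts that their pivotal method PathAVI either solves an affine variational inequality (AVI) or shows it to be infeasible, provided the matrix is an $L$-matrix with respect to the recession cone and is invertible on the lineality space. We show by a two-variable example that this statement is false, so it cannot be proved at full strength. We change one clause in the definition of an $L$-matrix and give a short direct proof of the resulting theorem, with the same conclusion and no removal of lines. The corrected theorem covers copositive-plus matrices over every polyhedron. It also contains the original statement for every polyhedron on which that statement is true, and we characterize those polyhedra.

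## 1 Introduction

This paper concerns the termination of complementary pivoting for affine variational inequalities. For a nonempty polyhedron $C\subseteq\mathbb R^n$, a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the problem $\mathrm{AVI}(C,q,M)$ asks for $z\in C$ with

$$\langle Mz+q,\;c-z\rangle\ge 0\qquad\text{for all } c\in C. \tag{AVI}$$

We call it *feasible* if there is a solution of

$$Mz+q\in(\operatorname{rec}C)^D,\qquad z\in C. \tag{1}$$

A method *processes* the AVI if it finds a solution whenever the AVI is feasible.

For the linear complementarity problem (LCP), Lemke [8] proved that his method processes copositive-plus matrices, and Eaves [4] extended this to the class $L$. Eaves [6] and Dai and Talman [3] studied pivoting over general polyhedra. The closest earlier work is that of Cao and Ferris [1] and of Kim, Huber and Ferris [7]. The former defined $L$-matrices with respect to a cone and stated a processability theorem for a method that first eliminates the lines in $C$. The latter introduced PathAVI, which works with the original data, and stated the same theorem for it [7, Theorem 3.1]. Their argument matches faces, normal cones, cells and rays with those of a Schur complement reduction and then invokes [1, Theorem 4.4].

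That statement is false. There are feasible AVIs that satisfy its hypotheses and have no solution. The reason is that the $L$-matrix property refers only to $\operatorname{rec}C$, while a certificate of infeasibility involves the normal cones of $C$ itself. We therefore prove a corrected statement, Theorem 3.1, and show in Theorem 3.2 exactly where the correction is needed.

Our proof consists of one short proposition and one computation on a ray. We regard the path as the solution set of a parametric AVI, so that everything needed about a ray follows by inserting two test points in (AVI). No reduced problem appears, and no earlier processability theorem is used. The outline, in which semimonotonicity makes the auxiliary variable constant and a second condition yields a Farkas vector, is due to Eaves [4] and was carried over to AVIs in [1]. Starting on a minimal face of $C$ is the idea of [7].

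Section 2 recalls the method and the statement in question. Section 3 gives the counterexamples, the corrected theorem and its range of validity. Section 4 treats the tableau form of the method, and Section 5 concludes.

We use the following notation. Throughout, $K=\operatorname{rec}C$ is the recession cone, $V=\operatorname{lin}C$ is the lineality space, and $K^D=\{v\mid \langle v,k\rangle\ge0\ \forall k\in K\}$. We write $\operatorname{ri}$ for relative interior, $\pi_C$ for the projector onto $C$, and $N_C(z)$ for the normal cone. We put

$$\Phi(v)=\operatorname*{arg\,min}_{c\in C}\,\langle v,c\rangle ,$$

so $z\in\Phi(v)$ means $-v\in N_C(z)$, and $z$ solves the AVI exactly when $z\in\Phi(Mz+q)$. The matrix $M$ is *invertible on $V$* if $Q^TMQ$ is nonsingular for a basis matrix $Q$ of $V$. Equivalently, no nonzero $u\in V$ has $Mu\in V^\perp$. The same then holds for $M^T$.

## 2 Background

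We need three textbook facts about polyhedra and cones; see [10, Chapters 7 and 8] for the first two.

- **(P1)** $\Phi(v)\neq\emptyset$ if and only if $v\in K^D$. The cone $K^D$ spans $V^\perp$.
- **(P2)** The minimal faces of $C$ are translates of $V$. At their points the active constraints have full rank, so the normal cone spans $V^\perp$. These points are the *implicit extreme points* of [7].
- **(P3)** A linear function that is nonnegative on a convex cone and zero at a relative interior point is zero on the span of the cone. In particular, $\langle v,y\rangle>0$ for $v\in\operatorname{ri}K^D$ and $y\in K\setminus V$.

PathAVI selects a minimal face $\bar z+V$ and a covering vector $r\in\operatorname{ri}N_C(\bar z)$. We put $d=-r$. The cone $-N_C(\bar z)$ lies in $K^D$ and has the same span, so $d\in\operatorname{ri}K^D$. The method follows zeros of

$$G_C(x,t)=M\pi_C(x)+q+x-\pi_C(x)+td,\qquad t\ge0 .$$

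This map is affine on each cell of a finite polyhedral subdivision of $\mathbb R^n\times\mathbb R_+$ [9]. The substitution $z=\pi_C(x)$, with inverse $x=z-(Mz+q+td)$, identifies its zeros with the points of

$$S(q)=\{(z,t)\mid t\ge0,\ z\in\Phi(Mz+q+td)\}.$$

The *starting ray* is the part of $S(q)$ with $z\in\bar z+V$.

Degeneracy is resolved lexicographically, that is, by replacing $q$ with $q_\varepsilon=q+R(\varepsilon,\dots,\varepsilon^n)^T$ for a fixed nonsingular $R$. As in [7], we use the standard path-following theorem [5, Theorem 9.1 and Section 15], which makes no assumption on $M$:

> For all small $\varepsilon>0$, the set $S(q_\varepsilon)$ is a disjoint union of finitely many simple polygonal curves, each with finitely many pieces, whose endpoints have $t=0$. The curve that enters along the starting ray therefore either reaches $t=0$ or leaves along a *secondary ray*, which does not overlap the starting ray. The cells it visits and the directions of its pieces do not depend on $\varepsilon$, and its breakpoints converge as $\varepsilon\downarrow0$.

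The limits of the breakpoints are the iterates. An iterate with $t=0$ solves the AVI, and the method stops there.

The relevant matrix classes are as follows [1, 7].

**Definition 2.1.** $M$ is *copositive* with respect to $K$ if $\langle u,Mu\rangle\ge0$ on $K$. It is *copositive-plus* if, in addition, $(M+M^T)u=0$ for each $u\in K$ with $\langle u,Mu\rangle=0$.

**Definition 2.2.** $M$ is an *$L$-matrix with respect to $K$* if both of the following hold.

- **(a)** (Semimonotonicity.) If $p\in\operatorname{ri}K^D$, $u\in K$, $Mu+p\in K^D$ and $\langle u,Mu+p\rangle=0$, then $u\in V$.
- **(b)** For each $u\ne0$ with
$$u\in K,\qquad Mu\in K^D,\qquad\langle u,Mu\rangle=0, \tag{2}$$
there is $y\neq0$ such that $y$ lies in every face of $K$ containing $u$, and $-M^Ty$ lies in every face of $K^D$ containing $Mu$.

The statement at issue is Theorem 3.1 of [7].

**Claim 2.1.** *If $M$ is an $L$-matrix with respect to $K$ and is invertible on $V$, then exactly one of the following holds: PathAVI solves $\mathrm{AVI}(C,q,M)$, or (1) has no solution.*

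**Remark.** The system printed in [7] omits $z\in C$. This restriction is needed even for LCPs. With $C=\mathbb R^2_+$ and $Mz+q=(z_2,-z_1-1)$, the matrix is skew-symmetric and the LCP has no solution, but $Mz+q=0$ at $(-1,0)$. The examples below refute the claim with or without the restriction.

## 3 Theoretical results

We first show how Claim 2.1 fails and how to amend its hypothesis. We then prove the amended theorem and determine how much of the claim it recovers.

### 3.1 Counterexamples and a corrected matrix class

**Example 3.1.** Let

$$C=[-1,1]\times\mathbb R_+,\qquad M=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix}.$$

Here $V=\{0\}$, $K=\{0\}\times\mathbb R_+$ and $K^D=\mathbb R\times\mathbb R_+$. For $u\in K$ we have $\langle u,Mu+p\rangle=u_2p_2$, which gives (a). Condition (b) holds with $y=u$, because $Mu=(u_2,0)$ and $-M^Tu=(-u_2,0)$ both lie in the smallest face $\mathbb R\times\{0\}$ of $K^D$. The point $z=0$ satisfies (1).

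However, $Mz+q=(1+z_2,\;z_1)$ has a positive first component on $C$, so a solution of the AVI must have $z_1=-1$. The second component is then $-1$, and $c=z+(0,1)$ violates (AVI). Thus neither alternative of Claim 2.1 holds.

The failure also occurs when $K$ is an orthant, so that $M$ belongs to Eaves's original class.

**Example 3.2.** Let

$$C=\{z\in\mathbb R^3_+\mid z_1+z_2\ge1\},\qquad M=\begin{pmatrix}0&0&1\\0&0&2\\-2&-1&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\2\\1\end{pmatrix}.$$

Here $K=K^D=\mathbb R^3_+$. In (a), the first two components of $Mu+p$ are positive, so $u_1=u_2=0$. The third is then positive, so $u=0$. In (b), $u$ is a positive multiple of $(0,0,1)$, and $y=u$ works because $Mu$ and $-M^Tu$ are positive multiples of $(1,2,0)$ and $(2,1,0)$. The point $(0,1,0)$ satisfies (1).

Since $Mz+q=(1+z_3,\;2+2z_3,\;1-2z_1-z_2)$, a solution of the AVI must minimize $z_1+2z_2$ over $C$. Hence $(z_1,z_2)=(1,0)$, and the third component is $-1$. Again there is no solution.

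Neither set contains a line, so the examples also refute [1, Theorem 4.4] as it is quoted in [7, Theorem 2.1]. In both, $Mu$ and $-M^Ty$ lie in the same faces of $K^D$ but are minimized on disjoint faces of $C$. The next definition excludes this.

**Definition 3.1.** $M$ is an *$L$-matrix with respect to $C$* if it satisfies (a) and

- **(b′)** For each $u\neq0$ satisfying (2), there is $y\ne0$ such that $y$ lies in every face of $K$ containing $u$, and $\Phi(Mu)\subseteq\Phi(-M^Ty)$.

Only the last clause has changed. The faces of $K^D$ are the sets $K^D\cap k^\perp$ with $k\in K$, and for $z\in\Phi(v)$ we have $\langle v,k\rangle=0$ if and only if $z+k\in\Phi(v)$. Hence (b′) implies (b). If $C$ is a cone, then $\Phi(v)=K\cap v^\perp$ for $v\in K^D$, and the two conditions coincide.

### 3.2 The ray start and processability

The first step shows that the method can start, and that $z$ moves along any secondary ray.

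**Proposition 3.1.** *Let $M$ be invertible on $V$. Then the starting ray exists. If PathAVI does not solve the AVI, then its last iterate $(z,t)$ has $t>0$, and there are $u\neq0$ and $\tau\ge0$ with*

$$(z+\theta u,\;t+\theta\tau)\in S(q)\qquad\text{for all }\theta\ge0. \tag{3}$$

*Proof.* Put $N=-N_C(\bar z)$. For $z\in\bar z+V$ and $t\ge0$, we have $(z,t)\in S(q)$ if and only if $Mz+q+td\in N$. This requires $Mz+q\in V^\perp$, which by invertibility holds at exactly one point $z^0\in\bar z+V$. Since $N$ spans $V^\perp$ and $d\in\operatorname{ri}N$, the admissible $t$ form a half-line $[t^0,\infty)$. So the starting ray is $\{z^0\}\times[t^0,\infty)$.

Suppose that $(z,t)\in S(q)$ for a fixed $z$ and all large $t$. Dividing $Mz+q+td$ by $t$ and letting $t\to\infty$ gives $z\in\Phi(d)$. The function $\langle\cdot,z-\bar z\rangle$ is then nonnegative on $N$ and zero at $d$, so $z\in\bar z+V$ by (P3). Thus every ray of $S(q)$ on which $z$ is constant lies in the starting ray.

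All of this holds for every $q$, and in particular for $q_\varepsilon$. The direction $(u,\tau)$ of a secondary ray therefore has $u\ne0$, and $\tau\ge0$ because $t$ stays nonnegative. The condition defining $S(q)$ is closed in $(z,t,q)$, so letting $\varepsilon\downarrow0$ gives (3). Finally, $t>0$ because the method did not stop with a solution. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $C$ be a nonempty polyhedron, and let $M$ be an $L$-matrix with respect to $C$ that is invertible on $\operatorname{lin}C$. Then exactly one of the following holds:*

- *PathAVI solves $\mathrm{AVI}(C,q,M)$.*
- *No $z\in C$ satisfies $Mz+q\in(\operatorname{rec}C)^D$.*

*Proof.* A solution of the AVI satisfies (1) by (P1), so the alternatives exclude each other. Suppose that PathAVI finds no solution, and take the ray (3). Then $u\in K$. With $w=Mz+q+td$ and $v=Mu+\tau d$, condition (3) says

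$$\langle w+\theta v,\;c-z-\theta u\rangle\ge0\qquad\text{for all }c\in C,\ \theta\ge0 .$$

The test points $c=z$ and $c=z+2\theta u$ give $\langle w+\theta v,u\rangle=0$ for all $\theta>0$. Hence $\langle w+\theta v,c-z\rangle\ge0$ for all $c\in C$ and $\theta \ge 0$, and we obtain

$$\langle w,u\rangle=\langle v,u\rangle=0,\qquad z\in\Phi(w)\cap\Phi(v). \tag{4}$$

In particular, $w,v\in K^D$.

Since $Mu=v-\tau d\in V^\perp$ and $u\ne0$, invertibility gives $u\notin V$. If $\tau>0$, this contradicts (a) with $p=\tau d$. So $\tau=0$ and $v=Mu$, and $u$ satisfies (2).

Take $y$ from (b′). The face $K\cap w^\perp$ contains $u$, so it contains $y$. Also $z\in\Phi(Mu)\subseteq\Phi(-M^Ty)$. In particular $M^Ty\in V^\perp$, so invertibility gives $y\notin V$, and $\langle y,d\rangle>0$ by (P3). For every $c\in C$ we conclude that

$$\langle y,Mc+q\rangle\;\le\;\langle y,Mz+q\rangle\;=\;\langle y,w-td\rangle\;=\;-t\langle y,d\rangle\;<\;0. \tag{5}$$

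As $y\in K$, this shows that $Mc+q\notin K^D$. ∎

### 3.3 Consequences and sharpness

For copositive-plus matrices, the conclusion of Claim 2.1 holds over every polyhedron. This case is treated in [1], and in [2] without invertibility by means of a further reduction.

**Corollary 3.1.** *If $M$ is copositive-plus with respect to $K$ and invertible on $V$, then the conclusion of Theorem 3.1 holds.*

*Proof.* In (a), copositivity gives $\langle p,u\rangle=-\langle u,Mu\rangle\le0$, so $u\in V$ by (P3). In (b′), take $y=u$, for which $-M^Ty=Mu$. ∎

Under the unchanged hypotheses of Claim 2.1, a weaker conclusion survives.

**Corollary 3.2.** *Let $M$ be an $L$-matrix with respect to $K$ that is invertible on $V$. If PathAVI ends at $(z,t)$ without a solution, then no $c\in z+K$ satisfies $Mc+q\in K^D$.*

*Proof.* Repeat the proof of Theorem 3.1 with $y$ taken from (b). We still have $-M^Ty\in K^D\subseteq V^\perp$. This gives $y\notin V$, and it gives the first inequality of (5) for $c\in z+K$. ∎

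The next result shows that Theorem 3.1 implies Claim 2.1 on every polyhedron for which the claim is true. It plays no part in the proof of Theorem 3.1.

**Theorem 3.2.** *For a nonempty polyhedron $C$, the following are equivalent.*

1. *For each $u\in K\setminus V$, some point of $C$ belongs to $\Phi(h)$ for all $h\in K^D\cap u^\perp$.*
2. *Every $L$-matrix with respect to $K$ that is invertible on $V$ is an $L$-matrix with respect to $C$.*
3. *Claim 2.1 holds for this $C$ and all $M$ and $q$.*

*Proof.* (1 ⇒ 2) Let $u\ne0$ satisfy (2), and take $y$ from (b). Invertibility gives $u\notin V$. Let $\hat z$ be a common minimizer for the face $H=K^D\cap u^\perp$, and let $z\in\Phi(Mu)$. The function $\langle\cdot,z-\hat z\rangle$ is nonnegative on $H$, and its zero set there is $\{h\in H\mid z\in\Phi(h)\}$. This set is a face of $H$, hence of $K^D$, and it contains $Mu$. By (b) it contains $-M^Ty$, which proves (b′).

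(2 ⇒ 3) This is Theorem 3.1.

(3 ⇒ 1) Suppose that $u\in K\setminus V$ and that $H=K^D\cap u^\perp$ has no common minimizer. We construct a counterexample to the claim.

Since $C$ has finitely many faces, we can choose $a\in\operatorname{ri}H$ with $\Phi(a)$ minimal under inclusion. Some $h\in H$ has $\Phi(a)\not\subseteq\Phi(h)$. Then

$$\Phi(a)\cap\Phi(h)=\emptyset, \tag{6}$$

since otherwise $a+h\in\operatorname{ri}H$ would have the smaller set of minimizers $\Phi(a)\cap\Phi(h)$. Scale $h$ down so that $a-h\in\operatorname{ri}H$. Take $g\in\operatorname{ri}K^D$, let $P$ be the orthogonal projector onto $V$, and set

$$M=ag^T-gh^T+P,\qquad q=\alpha a+\beta g,$$

where $\alpha=1-\min_{c\in C}\langle g,c\rangle$ and $\beta=\min_{c\in C}\langle h,c\rangle$.

The matrix $M$ is the identity on $V$. For $k\in K$,

$$\langle k,Mk\rangle=\langle g,k\rangle\langle a-h,k\rangle+\|Pk\|^2\ge0,$$

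so (a) holds as in Corollary 3.1. Suppose that this expression vanishes and $k\ne0$. Then $Pk=0$, so $k\notin V$ and $\langle g,k\rangle>0$. Hence $\langle a-h,k\rangle=0$, and $k\perp H$ by (P3). It follows that

$$Mk=\langle g,k\rangle\,a\in\operatorname{ri}H,\qquad -M^Tk=\langle g,k\rangle\,h\in H .$$

A face of $K^D$ that meets $\operatorname{ri}H$ contains $H$, so (b) holds with $y=k$.

For $z\in C$ we have

$$Mz+q=(\alpha+\langle g,z\rangle)\,a+(\beta-\langle h,z\rangle)\,g+Pz .$$

If this vector lies in $K^D\subseteq V^\perp$, then $Pz=0$, and taking the inner product with $u$ gives $\langle h,z\rangle\le\beta$. So every solution of (1) lies in $\Phi(h)\cap V^\perp$. This set is nonempty, and at each of its points $Mz+q$ is a positive multiple of $a$. The AVI is therefore feasible. A solution would lie in both $\Phi(h)$ and $\Phi(a)$, contrary to (6). ∎

Condition 1 holds for every translate of a polyhedral cone, since the apex minimizes all of $K^D$. It holds vacuously when $K=V$, and so for every polytope. Thus Claim 2.1 is correct for LCPs and for compact feasible sets.

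## 4 Computing the path with a tableau

In an implementation, the pivots are made on a system with multipliers, and the lexicographic rule may perturb the constraints as well as $q$. We check Proposition 3.1 directly for that form. Together with the proof of Theorem 3.1, this gives an argument that does not rely on [5] or [9].

Write $C=\{z\mid A_iz\ge b_i\ (i\in I),\ A_iz=b_i\ (i\in E)\}$. Here the $m$ rows of $A$ include any bounds, and redundant equations have been dropped. Choose $\bar z\in C$ and $B\supseteq E$ such that $A_B\bar z=b_B$ and the rows of $A_B$ form a basis of the row space of $A$. This is possible by (P2). Take $d=A^Te$, where $e_i>0$ for $i\in B\cap I$ and $e_i=0$ for $i\notin B$. The system is

$$Mz+q+td=A^T\lambda,\qquad Az-b=s,\qquad s_E=0,\qquad s_I\ge0,\quad\lambda_I\ge0,\quad t\ge0. \tag{7}$$

Its *complementary* solutions, those with $s_i\lambda_i=0$ for all $i$, project onto $S(q)$.

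**The start.** The columns of $z$, $\lambda_B$ and $(s_i)_{i\notin B}$ form a basis. Indeed, the $z$-part $u$ of a null vector has $u\in\ker A_B=V$ and $Mu\in V^\perp$, so $u=0$, and the other parts then vanish too.

The lexicographic rule perturbs $(q,b)$ so that this basic solution increases by $(\varepsilon,\dots,\varepsilon^{n+m})$. Fix a small $\varepsilon>0$ and call the perturbed basic solution $(z^0,\lambda^0,s^0)$. Then $s^0_i>0$ for $i\notin B$. The starting ray consists of the feasible points $(z^0,\lambda^0+te,s^0,t)$.

**Termination.** The perturbed system is nondegenerate, so its complementary solutions form a union of edges and vertices of (7). A complementary vertex with $t>0$ has exactly one $i\in I$ with $s_i=\lambda_i=0$, and hence lies on exactly two complementary edges. The walk from the starting ray therefore repeats no vertex. It ends at $t=0$ or on a different unbounded edge.

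**The secondary ray.** Let that edge leave $(z,\lambda,s,t)$ in the direction $(u,\mu,Au,\tau)\neq0$, and suppose that $u=0$. Then $A^T(\mu-\tau e)=0$, $\mu_I\ge0$, $\tau\ge0$ and $\langle\mu,s\rangle=0$. Since $s^0-s=A(z^0-z)$ and $\langle e,s^0\rangle=0$,

$$0=\langle\mu-\tau e,\;s^0-s\rangle=\langle\mu,s^0\rangle+\tau\langle e,s\rangle .$$

Both terms are nonnegative, so both vanish. From the first, $\mu$ is supported on $B$. Independence of the rows of $A_B$ gives $\mu=\tau e$, and so $\tau>0$. From the second, $s_B=0$. Therefore $s=s^0$, and $\lambda_i=0$ for $i\notin B$. These conditions describe the starting ray, a contradiction.

Thus $u\neq0$. The final basis and direction are the same for all small $\varepsilon$. Letting $\varepsilon\downarrow0$ gives either a solution of the AVI or a ray (3) with $t>0$, as required.

## 5 Conclusions

The $L$-matrix property with respect to the recession cone does not ensure that a feasible AVI has a solution, so the main theorem of [7] does not hold as stated. Once the property is formulated with the minimizing faces of $C$, processability follows from the identities (4) and the inequality (5), directly in the original space. The corrected theorem includes the copositive-plus case, and it includes the original statement on every polyhedron for which that statement is valid.

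## References

1. M. Cao and M. C. Ferris, A pivotal method for affine variational inequalities, *Math. Oper. Res.* 21 (1996), 44–64.
2. M. Cao and M. C. Ferris, *Lineality removal for copositive-plus normal maps*, Mathematical Programming Technical Report 94-02, University of Wisconsin–Madison, 1994.
3. Y. Dai and A. J. J. Talman, Linear stationary point problems on unbounded polyhedra, *Math. Oper. Res.* 18 (1993), 635–644.
4. B. C. Eaves, The linear complementarity problem, *Management Sci.* 17 (1971), 612–634.
5. B. C. Eaves, A short course in solving equations with PL homotopies, in *Nonlinear Programming*, SIAM–AMS Proceedings 9 (1976), 73–143.
6. B. C. Eaves, Computing stationary points, *Math. Programming Study* 7 (1978), 1–14.
7. Y. Kim, O. Huber and M. C. Ferris, A structure-preserving pivotal method for affine variational inequalities, *Math. Program.* 168 (2018), 93–121. Statements and numbering are cited from arXiv:1608.03491.
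8. C. E. Lemke, Bimatrix equilibrium points and mathematical programming, *Management Sci.* 11 (1965), 681–689.
9. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* 17 (1992), 691–714.
10. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
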